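# Stability of the Parisi solution of the Sherrington–Kirkpatrick model at every temperature, and the zero-field Hessian spectrum near $T=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replica Hessian of the Sherrington–Kirkpatrick model, defined for $n\to0$ by its standard block decomposition. We show that each Longitudinal-Anomalous block is the sum of a diagonal Replicon term and a covariance kernel. It follows that the whole Hessian spectrum of the Parisi solution is nonnegative, at every positive temperature and in every field. In zero field and for $T<1$ we also determine the Replicon spectrum, and estimate each Replicon eigenvalue up to an absolute factor. These estimates show that the bands do not collapse in the region $T\ll x$ as $T\to0$, contrary to a prediction of Crisanti and De Dominicis. In the same phase the Longitudinal-Anomalous blocks are gapless, have no null vector, and are bounded uniformly in $T$. In zero field and for $T\le T_0<1$, the $j$-th largest longitudinal eigenvalue is of exact order $\min\{1,j^{-2}\ln^2(1/T)\}$.

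## 1. Introduction

The Sherrington–Kirkpatrick (SK) model [1] is the reference point of spin glass theory. Its free energy is given by Parisi's replica symmetry breaking solution [2], as proved by Guerra and Talagrand [3]. The fluctuations about this solution are much less well understood.

They are governed by the Hessian of the replica action. Its spectrum decides whether the saddle point is stable, and supplies the bare masses for the expansion in finite dimension. A generic fluctuation does not have Parisi's form, so stability asks for more than optimality within the ansatz.

The replica symmetric Hessian was diagonalized by de Almeida and Thouless [4]. For a Parisi matrix the Hessian splits into a Replicon Sector and a family of Longitudinal-Anomalous (LA) blocks [5, 6]. De Dominicis and Kondor [7] found both spectra near $T_c=1$. Away from $T_c$, earlier work concerns mainly the Replicon Sector and its zero modes [8, 9, 10].

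Crisanti and De Dominicis [11] considered $T\to0$ in zero field. Using Pankov's scaling [12], they argued that in the *outer region* $x\gg T$ of the Parisi parameter the bands collapse onto two eigenvalues, one null and one positive. They concluded that the solution is stable. The spectrum in the inner region $x\lesssim T$ was not computed.

Several related facts have since been proved. The diagonal Replicon eigenvalues are nonnegative at the Parisi solution [13, 15]. The Parisi functional is strictly convex [14], and its Hessian in atom coordinates is studied in [16]. These last two works concern variations within the ansatz. In zero field Lopatto [17] proved full replica symmetry breaking for all $T<1$, and H.-B. Chen [18] showed that the largest overlap is at distance of order $T^2$ from $1$. To our knowledge the anomalous blocks have not been controlled at general temperature, and there is no rigorous description of the spectrum as $T\to0$.

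In this work we prove that the full spectrum is nonnegative for every $T>0$ and every field, in both Sectors and at all values of $x$. More precisely, for any order parameter the bottom of the spectrum is a diagonal Replicon eigenvalue. In zero field we then obtain two-sided estimates that are uniform as $T\to0$. They confirm the stability asserted in [11] but correct the spectrum proposed there: the outer bands keep a width of order one.

The paper is arranged as follows. Section 2 defines the Hessian and states the results. Section 3 gives the scales of the zero-field solution, and Section 4 the four-spin averages. The Replicon and LA Sectors are treated in Sections 5 and 6, and Section 7 concludes. The estimates of Section 3 are proved in two Appendices.

## 2. Free energy functional, Hessian and masses

### 2.1 The Parisi solution

The Hamiltonian is $H=-N^{-1/2}\sum_{i<j}J_{ij}s_is_j-h\sum_is_i$, with $s_i=\pm1$ and independent standard Gaussian $J_{ij}$. Put $\beta=1/T$. An order parameter is a probability measure $\mu$ on $[0,1]$. We write $S$ for its support, $\gamma(t)=\beta\mu([0,t])$ and $d\gamma=\beta\,d\mu$. With primes denoting $y$-derivatives, let

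$$\partial_t\Phi+\tfrac12\big(\Phi''+\gamma\,\Phi'^2\big)=0,\qquad \Phi(1,y)=T\ln 2\cosh\beta y .$$

The *Parisi measure* is the unique minimizer of $\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt$ [14].

Set $m=\Phi'$ and $c=\Phi''$. All $y$-derivatives of positive order are bounded and continuous, and they converge uniformly when $\mu$ converges weakly. Moreover $|m|<1$ and $0<c\le\beta$ [13].

The frozen field [19] is the diffusion
$$dY_t=\gamma(t)\,m(t,Y_t)\,dt+dW_t,\qquad Y_0=h .$$
We write $m_t=m(t,Y_t)$, and similarly $c_t,c'_t,c''_t$. The symbols $E_t$, $\mathrm{Cov}_t$, $\mathrm{Var}_t$ indicate conditioning on the path up to time $t$. Finally, $\sigma=\pm1$ is a spin whose conditional mean given the whole path is $m_1$.

Itô's formula gives (see [15, 17])
$$dm_t=c_t\,dW_t,\qquad dc_t=c_t'\,dW_t-\gamma c_t^2\,dt. \tag{1}$$
Hence
$$c_s=E_s\Big[c_t+\int_s^t\gamma c_u^2\,du\Big]\quad(s\le t),\qquad c_s=\int_{[0,1]}E_s\big[1-m_{t\vee s}^2\big]\,d\gamma(t). \tag{2}$$
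The second identity follows from the first at $t=1$ by integration by parts, since $c_1=\beta(1-m_1^2)$.

For every $T$ and $h$ the Parisi measure satisfies [15, Proposition 1.1]
$$Em_r^2=r,\qquad Ec_r^2\le1\qquad(r\in S). \tag{3}$$

### 2.2 The Replicon and Longitudinal-Anomalous Sectors

Consider first $R$ steps of replica symmetry breaking at $n=0$:
$$0=p_0<p_1<\dots<p_{R+1}=1,\qquad 0\le Q_0<\dots<Q_R<1,\qquad \mu=\sum_{i=0}^R(p_{i+1}-p_i)\,\delta_{Q_i}.$$
The Hessian is
$$M^{ab;cd}=\delta_{(ab),(cd)}-\beta^2\big[\langle s^as^bs^cs^d\rangle-\langle s^as^b\rangle\langle s^cs^d\rangle\big].$$
Let $a\cap b$ be the level at which two replicas separate, with $a\cap a=R+1$. There are two geometries.

* $M^{i;i}_{u;v}$, for $u,v\ge i$, is the entry with $a\cap c=u$, $b\cap d=v$ and the other four overlaps equal to $i$.
* $M^{i;j}_u$ is the entry with $a\cap b=i$, $c\cap d=j$ and largest cross-overlap $u$. For $i=j<u$ it means $M^{i;i}_{u;i}$.

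We take the block decomposition of [5, 6], also used in [11], as the definition of the spectrum at $n=0$. The Replicon eigenvalues are, for $i<k,l\le R+1$,
$$\hat M^{i;i}_{k;l}=\sum_{u=k}^{R+1}\sum_{v=l}^{R+1}p_up_v\big[M^{i;i}_{u;v}-M^{i;i}_{u-1;v}-M^{i;i}_{u;v-1}+M^{i;i}_{u-1;v-1}\big]. \tag{4}$$
The LA block with label $k=0,\dots,R+1$ is the matrix with entries
$$\hat M^{i;i}_{k\vee(i+1);\,i+1}\,\delta_{ij}+\tfrac14\hat M_k^{i;j}\big(p_j^{(k-1)}-p_{j+1}^{(k-1)}\big),\qquad \hat M_k^{i;j}=\sum_{u=k}^{R+1}p_u^{(i,j)}\big(M_u^{i;j}-M_{u-1}^{i;j}\big). \tag{5}$$
Here $0\le i,j\le R$, $p_u^{(i)}=2^{\mathbf 1_{u>i}}p_u$ and $p_u^{(i,j)}=2^{\mathbf 1_{u>i}+\mathbf 1_{u>j}}p_u$. The superscript $k-1$ is that of Carlucci and De Dominicis [6, eq. (16)]; it is printed as $k$ in [11]. Since $p_0=0$, the blocks $k=0$ and $k=1$ coincide.

Now let $\mu$ be arbitrary. Put $Z_r=2\sigma m_r-m_r^2$ and define
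$$\lambda(r;\kappa,\eta)=1-E\big[E_rc_\kappa\,E_rc_\eta\big]\qquad(\kappa,\eta\ge r), \tag{6}$$
$$K_\kappa(r,s)=\frac14\int_{[0,1]}E\,\mathrm{Cov}_{t\vee\kappa}(Z_r,Z_s)\,d\gamma(t). \tag{7}$$
For $\kappa\in S$, let $\nu_\kappa$ be the positive measure on $S$ with $\nu_\kappa([0,t])=(1+\mathbf 1_{t\ge\kappa})\gamma(t)$. On $L^2(\nu_\kappa)$ define the self-adjoint operator
$$(L_\kappa f)(r)=\Lambda_\kappa(r)f(r)+\int K_\kappa(r,s)f(s)\,d\nu_\kappa(s),\qquad \Lambda_\kappa(r)=\lambda(r;r,r\vee\kappa). \tag{8}$$

**Proposition 1.** *For finite $R$, the eigenvalue (4) equals $\lambda(Q_i;Q_{k-1},Q_{l-1})$, and the block (5) with $k\ge1$ is the matrix of $L_{Q_{k-1}}$.*

If $\mu_R\to\mu$ weakly, Gronwall's lemma gives uniform convergence of the paths $Y$ driven by the same $W$, hence of $m_t$ and $c_t$. The functions (6) and (7) then converge uniformly. Thus (6)–(8) are the $R\to\infty$ form of the Hessian.

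For general $\mu$, the *Replicon spectrum* is the set of values (6) with $r,\kappa,\eta\in S$. The *Hessian spectrum* $\Sigma$ is its union with the spectra of all $L_\kappa$, $\kappa\in S$. The block $\kappa=\min S$ is the longitudinal one.

### 2.3 Results

**Theorem 1 (stability).** *For every $T>0$, every $h$ and every order parameter $\mu$,*
$$\min\Sigma=\min_{r\in S}\big(1-Ec_r^2\big).$$
*In particular $\Sigma\subset[0,\infty)$ for the Parisi measure.*

For $h=0$ and $T<1$, the Parisi measure has support $[0,q]$ with $0<q<1$. It consists of a smooth density on $[0,q)$ and an atom at $q$ [17, Theorem 1.1]. Put
$$\chi(t)=\int_t^1\gamma(s)\,ds,\qquad x_c=\mu([0,q)),$$
and define $Q(x)$ for $0\le x<x_c$ by $\mu([0,Q(x)])=x$. The letter $C$ denotes positive constants, absolute unless stated otherwise.

**Theorem 2 (Replicon Sector).** *Let $h=0$, $T<1$, and let $\mu$ be the Parisi measure.*

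*(a) The Replicon spectrum is the interval $[0,\,1-\beta^2(1-q)^2]$.*

*(b) For $0\le r\le\kappa\le\eta\le q$ and $\theta=1-\chi(\eta)/\chi(r)$,*
$$\max\{\theta/2,\ 1-\pi(1-\theta)\}\le\lambda(r;\kappa,\eta)\le2\pi\theta .$$

*(c) For $0\le x<x_c$, the Replicon eigenvalues with $r=Q(x)$ fill a band $[0,w(x)]$, where*
$$w(x)\ge\lambda(Q(x);Q(x),q)\ge\max\big\{C^{-1}(x_c^2-x^2),\ 1-16\pi\max(x,T)\big\}.$$
*Moreover $x_c\ge1/16$ for $T\le1/4$.*

**Theorem 3 (LA Sector).** *Let $h=0$, $T<1$, and let $\mu$ be the Parisi measure.*

*(a) For each $\kappa\in[0,q]$ the spectrum of $L_\kappa$ lies in $[0,1+16\pi]$. The essential spectrum is $[0,\max\Lambda_\kappa]$, which contains $[0,1-\chi(\kappa)]$. Zero is not an eigenvalue.*

*(b) The longitudinal block $L_0$ is compact. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. For each $T_0<1$ there is $C=C(T_0)$ such that, for all $T\le T_0$ and $j\ge1$,*
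$$C^{-1}\min\Big\{1,\frac{\ln^2\beta}{j^2}\Big\}\le\lambda_j\le C\min\Big\{1,\frac{\ln^2\beta}{j^2}\Big\}.$$

## 3. The zero-field solution: scales near $T=0$

In this Section $h=0$, $T<1$ and $\mu$ is the Parisi measure. By (1), differentiating $Em_t^2=t$ gives $Ec_t^2=1$ on $[0,q]$. By (2), $c_q=\beta(1-m_q^2)$, and then $Ec_t=\chi(t)$ on $[0,q]$. Since $c_0$ is deterministic, $c_0=1$. Adding the Cauchy–Schwarz inequality, we have
$$Ec_t=\chi(t),\qquad Ec_t^2=1,\qquad Ec_t^3\ge1/\chi(t)\qquad(0\le t\le q),\qquad \chi(0)=1. \tag{9}$$
Chen [18, Theorem 1.2] proved that $T^2<1-q<2T^2$. Since $\chi(q)=\beta(1-q)$, this reads
$$T<\chi(q)<2T. \tag{10}$$

The next two lemmas show that $\chi(t)$ sets all the scales at overlap $t$. They are weak forms of the scaling predicted in [12], and are proved in Appendices A and B.

**Lemma 2.** *For $0\le t\le q$,*
$$\gamma(t)\le\sup_yc(t,y)\le\frac{\pi}{\chi(t)},\qquad \frac{1-t}2\le\chi(t)^2\le8(1-t).$$
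*If $\chi(t)\le1/2$, then $\gamma(t-)\chi(t)\ge1/8$.*

**Lemma 3.** *For $0\le t<q$ one has $E\,c_t'^2\le C\chi(t)^{-2}$ and $\dot\gamma(t)\le C\chi(t)^{-3}$.*

The simplest Hessian entry already suggests why the bands survive. It is
$$M^{ab;ab}=1-\beta^2\big(1-Q(x)^2\big).$$
At fixed $x>0$ the variation of $Q(x)$ is only of order $T^2$, but it is multiplied by $\beta^2$. By Lemma 2, $\beta^2(1-Q(x))$ is of order $x^{-2}$ throughout the outer region. Replacing $Q(x)$ by $q$, as in [11], therefore changes the entry by an amount that does not vanish with $T$.

## 4. Spin averages

Let $R$ be finite and $h$ arbitrary. The transition kernel of $Y$ from $Q_{i-1}$ to $Q_i$ is the Gaussian kernel multiplied by
$$\exp\big\{\beta p_i[\Phi(Q_i,y')-\Phi(Q_{i-1},y)]\big\}.$$
This is the kernel of the recursion that defines the spin averages in [11, Section 4]. That recursion can therefore be stated as follows. Each replica carries a copy of $(Y,\sigma)$. Two copies agree up to time $Q_{a\cap b}$, and distinct branches are conditionally independent.

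Write $m_{(u)}=m_{Q_u}$ and $E_{(u)}=E_{Q_u}$ for $u\le R$. Let $m_{(R+1)}=\sigma$, and let $E_{(R+1)}$ be the identity. A replica that separates from all the others at level $u$ contributes the factor $m_{(u)}$.

In the Replicon geometry this gives
$$\langle s^as^bs^cs^d\rangle=E\big[E_{(i)}m_{(u)}^2\;E_{(i)}m_{(v)}^2\big]. \tag{11}$$
In the LA geometry with $i\le j$ the four-spin average is
$$G_u=\begin{cases}E\big[E_{(u)}m_{(i)}^2\;E_{(u)}m_{(j)}^2\big],&u\le i,\\[2pt] E\big[m_{(i)}\,m_{(u)}\,E_{(u)}m_{(j)}^2\big],&i\le u\le j,\\[2pt] E\big[m_{(i)}\,m_{(j)}\,m_{(u)}^2\big],&j\le u.\end{cases} \tag{12}$$
Adjacent formulas agree at $u=i$ and at $u=j$.

The transforms in (4) and (5) are evaluated by summation by parts. Since $p_u=\sum_{v<u}(p_{v+1}-p_v)$, any sequence $H_u$ satisfies
$$\beta\sum_{u=k}^{R+1}p_u(H_u-H_{u-1})=\sum_{v=0}^{R}\beta(p_{v+1}-p_v)\big(H_{R+1}-H_{v\vee(k-1)}\big),\qquad k\ge1. \tag{13}$$
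The weights on the right are the atoms of $d\gamma$.

## 5. Replicon Sector

**Proof of Proposition 1, Replicon part.** Insert (11) into (4). The Kronecker term contributes $1$, and the disconnected term cancels in the differences. The double sum factorizes inside the expectation. By (13) and the second identity in (2),
$$\beta\sum_{u=k}^{R+1}p_u\,E_{(i)}\big[m_{(u)}^2-m_{(u-1)}^2\big]=E_{(i)}c_{Q_{k-1}} .$$
This gives (6). ∎

By (2), $c_t$ is a positive supermartingale. Hence $\lambda(r;\kappa,\eta)$ is nondecreasing in $\kappa$ and in $\eta$, and for any $\mu$
$$\lambda(r;\kappa,\eta)\ge\lambda(r;r,r)=1-Ec_r^2. \tag{14}$$

**Proof of Theorem 2.** (a) For fixed $r$, the function $\lambda(r;\cdot,\cdot)$ is continuous and monotone, and vanishes at $(r,r)$. Its range is therefore $[0,\,1-E(E_rc_q)^2]$. By Jensen's inequality $E(E_rc_q)^2\ge\chi(q)^2$, with equality at $r=0$.

(b) Put $D_t=c_r-E_rc_t$, so that $0\le D_\kappa\le D_\eta$. By (9) and Lemma 2,
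$$\lambda(r;\kappa,\eta)=E\big[c_r(D_\kappa+D_\eta)-D_\kappa D_\eta\big]\le\frac{2\pi}{\chi(r)}\,ED_\eta=2\pi\theta .$$

For the lower bounds put $g(t)=E[c_rc_t]$, so that $\lambda(r;\kappa,\eta)\ge1-g(\eta)$. Lemma 2 gives
$$E(E_rc_t)^2\le g(t)\le\pi\chi(t)/\chi(r)\qquad(r\le t\le q). \tag{15}$$
This is the second lower bound. Next, (2) and the Cauchy–Schwarz inequality give, for almost every $t$,
$$-\dot g=\gamma\,E[c_rc_t^2]\ge\gamma\,g^2/\chi(r).$$
Since $g(r)=1$, integration yields $1/g(\eta)\ge1+\theta$. Thus $1-g(\eta)\ge\theta/(1+\theta)\ge\theta/2$.

(c) Apply (b) with $r=\kappa=Q(x)$ and $\eta=q$. Since $\dot\chi=-\gamma$, Lemma 3 gives $\frac{d}{dt}\gamma^2\le C\frac d{dt}\chi^{-2}$ on $[0,q)$. Integrating from $r$ to $q$ and using (10),
$$\beta^2(x_c^2-x^2)\le C\chi(q)^{-2}\big[1-(1-\theta)^2\big]\le2C\beta^2\theta .$$
This proves the first bound.

By Lemma 2, $1/\chi(r)\le\max(2,8\beta x)$. With (10) this gives $1-\theta\le16\max(x,T)$, which proves the second bound. Finally, if $T\le1/4$ then $\chi(q)\le1/2$, so $x_c=T\gamma(q-)\ge T/(8\chi(q))\ge1/16$. ∎

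## 6. Longitudinal-Anomalous Sector

### 6.1 The blocks as covariance kernels

**Proof of Proposition 1, LA part.** The martingale generated by $Z_{Q_i}$ is
$$E_{(u)}Z_{Q_i}=\begin{cases}E_{(u)}m_{(i)}^2,&u\le i,\\ 2m_{(i)}m_{(u)}-m_{(i)}^2,&u\ge i.\end{cases}$$
Let $\Delta_u^i$ be its increment from level $u-1$ to level $u$. For $u\le i$ this is the increment of $E_{(u)}m_{(i)}^2$. For $u>i$ it is $2m_{(i)}(m_{(u)}-m_{(u-1)})$.

Each line of (12) is the expectation of a product of two martingales in $u$. By orthogonality of martingale increments,
$$E[\Delta_u^i\Delta_u^j]=\begin{cases}G_u-G_{u-1},&u\le i,\\ 2(G_u-G_{u-1}),&i<u\le j,\\ 4(G_u-G_{u-1}),&j<u.\end{cases}$$
The factors $1,2,4$ are exactly those in $p_u^{(i,j)}$. Apply (13) with $H_u=E[E_{(u)}Z_{Q_i}\,E_{(u)}Z_{Q_j}]$. For $\kappa=Q_{k-1}$ we obtain
$$\hat M_k^{i;j}=-\beta^2\sum_{u=k}^{R+1}p_u\,E[\Delta_u^i\Delta_u^j]=-4\beta K_\kappa(Q_i,Q_j).$$
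Also $\beta\big(p_{j+1}^{(k-1)}-p_j^{(k-1)}\big)=\nu_\kappa(\{Q_j\})$. The diagonal term of (5) is $\Lambda_\kappa(Q_i)$, by the Replicon part. Hence (5) is (8). ∎

**Proof of Theorem 1.** For $f\in L^2(\nu_\kappa)$ put $Z^f=\int Z_rf(r)\,d\nu_\kappa(r)$. Then
$$\langle f,L_\kappa f\rangle=\int\Lambda_\kappa f^2\,d\nu_\kappa+\frac14\int E\,\mathrm{Var}_{t\vee\kappa}(Z^f)\,d\gamma(t). \tag{16}$$
The last term is nonnegative. By (14), both Sectors are therefore bounded below by $\min_{r\in S}\lambda(r;r,r)$. This number belongs to the Replicon spectrum. For the Parisi measure it is nonnegative by (3). ∎

For the longitudinal block, positivity of the kernel is an infinitesimal counterpart of the convexity theorem of Auffinger and Chen [14]. Formula (16) treats all the blocks at once.

### 6.2 Bands and absence of null vectors

From now on $h=0$, $T<1$ and $\mu$ is the Parisi measure. Given $f\in L^2(\nu_\kappa)$, put
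$$F(t)=\int_{(t,q]}f\,d\nu_\kappa,\qquad U_t=\int_0^tF(s)\,dm_s ,$$
with $F=0$ on $[q,1]$. Since $m_0=0$, we have $\int m_rf\,d\nu_\kappa=U_1$. By (9), $EU_t^2=\int_0^tF^2$.

**Proof of Theorem 3(a).** *Null vectors.* The last term of (16) is at least
$$\tfrac14\beta\,E\,\mathrm{Var}_1(Z^f)=E[c_1U_1^2].$$
If $L_\kappa f=0$, then $U_1=0$ almost surely, because $c_1>0$. So $F=0$ almost everywhere, and everywhere by right continuity. Since $\nu_\kappa$ has no atom at $0$, it follows that $f=0$.

*Essential spectrum.* The kernel $K_\kappa$ is bounded, so it defines a compact operator. The support of $\nu_\kappa$ is $[0,q]$, which has no isolated point. By Weyl's theorem the essential spectrum is the range of the continuous function $\Lambda_\kappa\ge0$. We have $\Lambda_\kappa(\kappa)=0$ and $\Lambda_\kappa(0)=1-\chi(\kappa)$.

*Upper bound.* Let $r\le s\le q$. For $u\ge s$,
$$\mathrm{Cov}_u(Z_r,Z_s)=4m_rm_s(1-m_u^2).$$
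For $u<s$, since $E_sZ_s=m_s^2$,
$$E\,\mathrm{Cov}_u(Z_r,Z_s)=E\,\mathrm{Cov}_s(Z_r,Z_s)-E\big[(E_sZ_r-E_uZ_r)(1-m_s^2)\big].$$
As $-3\le Z_r\le1$, the last expectation is at most $4(1-s)$ in absolute value. Insert these formulas in (7) and use (2):
$$|K_\kappa(r,s)|\le\big|E[m_rm_sc_{s\vee\kappa}]\big|+\gamma(s)(1-s)\le2\chi(s).$$
Thus $|K_\kappa(r,s)|\le2\min\{\chi(r),\chi(s)\}$ for all $r,s$.

We apply Schur's test with the weight $\sqrt\chi$. By Lemma 2, $\nu_\kappa\{\chi\ge z\}\le2\pi/z$ for every $z>0$. With $\psi(z)=\min\{z,\chi(r)\}\sqrt z$,
$$\int|K_\kappa(r,s)|\sqrt{\chi(s)}\,d\nu_\kappa(s)\le2\int_0^\infty\frac{d\psi}{dz}\,\frac{2\pi}z\,dz=16\pi\sqrt{\chi(r)} .$$
The integral operator therefore has norm at most $16\pi$. Since $\Lambda_\kappa\le1$, the bound follows. ∎

Discarding the inner region does not remove the LA bands. Compress $L_q$ to functions supported on $[Q(x),q]$. By the same argument, its essential spectrum contains $[0,\lambda(Q(x);Q(x),q)]$, whose length is bounded below in Theorem 2(c).

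### 6.3 The longitudinal eigenvalues

Take $\kappa=0$ and write $\nu=\nu_0=2\,d\gamma$. Then $\Lambda_0=0$, so $L_0$ is compact, and
$$\langle f,L_0f\rangle=\|Z^f\|_*^2,\qquad \|Z\|_*^2:=\tfrac14\int E\,\mathrm{Var}_t(Z)\,d\gamma(t).$$
Put $V=\int_0^qFc_t^2\,dt$. Itô's formula gives
$$\int m_r^2f\,d\nu=2\int Fm\,dm+V,\qquad m_1U_1=\int U\,dm+\int Fm\,dm+V.$$
Therefore
$$Z^f=A+V,\qquad A=2(\sigma-m_1)U_1+2\int_0^1U\,dm .$$
The first term has the two expressions
$$\|A\|_*^2=E[c_1U_1^2]+\int_0^1\gamma\,E[c_t^2U_t^2]\,dt=\int_0^q\Big(F^2\,Ec_t^3+2F\,E[U_tc_tc_t']\Big)dt. \tag{17}$$
The first is the Itô isometry, and the second is Itô's formula for $c_tU_t^2$.

For the second term, $\mathrm{Var}_tV\le E_t\big(\int_t^q|F|c_s^2\,ds\big)^2$. By Lemma 2 and (9), $\gamma(s)E[c_s^2c_u^2]\le\pi^3\chi(s)^{-3}$ for $s<u\le q$. Hence
$$\|V\|_*^2\le C\iint_{0<s<u<q}\chi(s)^{-3}|F(s)||F(u)|\,ds\,du. \tag{18}$$

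We now separate the scales. Let $t_i=\min(1-4^{-i},q)$, let $\ell\ge1$ be the first index with $t_\ell=q$, and put $I_i=[t_i,t_{i+1})$ for $0\le i<\ell$. By Lemma 2, $\chi$ is comparable to $2^{-i}$ on the closure of $I_i$. Define
$$e_i^2=2^i\int_{I_i}F^2,\qquad \mathcal E(f)=\sum_{i<\ell}e_i^2 .$$

**Lemma 4.** *There are absolute constants $C$ and $k_0$ with the following properties.*

*(i) $\langle f,L_0f\rangle\le C\,\mathcal E(f)$ for every $f$.*

*(ii) If $F$ vanishes outside an interval $J\subset I_i$ with $|J|\le4^{-i}/k_0$, then $\langle f,L_0f\rangle\ge C^{-1}\mathcal E(f)$.*

**Proof.** (i) Since $\int_{I_i}|F|\le2^{-3i/2}e_i$, (18) gives
$$\|V\|_*^2\le C\sum_{i\le j}2^{-3(j-i)/2}e_ie_j\le C\mathcal E(f).$$

To bound $A$, write $U=\sum_iU^i$ with $U^i_t=\int_0^t\mathbf 1_{I_i}F\,dm$. The Burkholder–Davis–Gundy inequality, Lemma 2 and (9) give
$$E(U_1^i)^4\le C\,E\Big(\int_{I_i}F^2c_t^2\,dt\Big)^2\le C4^i\Big(\int_{I_i}F^2\Big)^2=Ce_i^4 .$$
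Introduce the seminorms
$$[U]_j^2=\int_{I_j}\gamma\,E[c_t^2U_t^2]\,dt\quad(j<\ell),\qquad [U]_\ell^2=E[c_qU_q^2].$$
By (2) and (17), $\|A\|_*^2=\sum_{j\le\ell}[U]_j^2$.

For $j<i$ we have $[U^i]_j=0$. For $j=i$, Lemma 2 gives $[U^i]_i^2\le C8^i|I_i|\int_{I_i}F^2\le Ce_i^2$. For $j>i$ we use that $U^i$ is constant after $t_{i+1}$. By (2), the Cauchy–Schwarz inequality and (15),
$$[U^i]_j^2\le E\big[c_{t_j}(U_1^i)^2\big]\le\big(E(E_{t_{i+1}}c_{t_j})^2\big)^{1/2}\big(E(U_1^i)^4\big)^{1/2}\le C2^{-(j-i)/2}e_i^2 .$$
Thus $[U]_j\le C\sum_{i\le j}2^{-(j-i)/4}e_i$. Young's convolution inequality gives $\|A\|_*^2\le C\mathcal E(f)$.

(ii) Use the last expression in (17). By (9), its first term is at least $C^{-1}\mathcal E(f)$. By Lemmas 2 and 3, $|E[U_tc_tc_t']|\le C4^i(\int F^2)^{1/2}$ on $J$. So its second term is at most
$$C4^i|J|^{1/2}\int F^2\le Ck_0^{-1/2}\mathcal E(f)$$
in absolute value. By (18), $\|V\|_*^2\le C8^i|J|\int F^2\le Ck_0^{-1}\mathcal E(f)$. Take $k_0$ large and use $\|Z^f\|_*\ge\|A\|_*-\|V\|_*$. ∎

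**Proof of Theorem 3(b).** Constants may now depend on $T_0$. By (10), $\ell$ is comparable to $\ln\beta$. For an integer $k\ge1$, divide each $I_i$ into $k$ equal intervals, which we call cells. By Lemma 3, a cell $J\subset I_i$ satisfies
$$|J|\le4^{-i}/k,\qquad \nu(J)\le C8^i|J|\le C2^i/k. \tag{19}$$

*Upper bound.* Impose $f(q)=0$ and $\int_Jf\,d\nu=0$ for every cell. These are $k\ell+1$ linear conditions. Under them $F^2\le\nu(J)\int_Jf^2\,d\nu$ on $J$, so (19) gives $\mathcal E(f)\le Ck^{-2}\|f\|^2$. By Lemma 4(i) and the min-max principle,
$$\lambda_{k\ell+2}\le Ck^{-2}.$$
For $j\ge3\ell$ take $k=\lfloor j/(3\ell)\rfloor$. For smaller $j$ use part (a).

*Lower bound.* We first show that
$$\int_0^q\gamma^2\,dt\ge C^{-1}\ell. \tag{20}$$
If $\beta\ge8$, Lemma 2 and (10) give
$$\int_0^q\gamma^2\,dt\ge\frac18\int_0^q\mathbf 1_{\chi\le1/2}\,\frac\gamma\chi\,dt\ge\frac18\ln\frac\beta4 .$$
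Suppose instead that $1/T_0\le\beta\le8$. Then $q\ge1-T_0$, because $\chi(q)\le1$, and the drift of $Y$ is bounded by $8$. By Girsanov's theorem, the events $|\beta Y_q|\le1$ and $|\beta Y_q|\ge2$ both have probability at least $C^{-1}$. Since $c_q=\beta\cosh^{-2}\beta Y_q$, it follows that $1-\chi(q)^2=\mathrm{Var}\,c_q\ge C^{-1}$. Hence $\int_0^q\gamma^2\ge(1-\chi(q))^2\ge C^{-1}$, and (20) holds in both cases.

Integration by parts gives $\int_{[0,q)}\chi\,d\gamma\ge\int_0^q\gamma^2\,dt$. Therefore the $k\ell$ numbers $2^{-i}\nu(J)$ have sum at least $C^{-1}\ell$. By (19) each is at most $C/k$. So there is a family of $d\ge C^{-1}k\ell$ cells that satisfy
$$\nu(J)\ge C^{-1}2^i/k .$$

Split each of these cells into two intervals of equal $\nu$-mass. Let $f_J$ be $-1$ on the first, $+1$ on the second, and $0$ elsewhere. The corresponding $F$ vanishes outside $J$ and reaches the value $\nu(J)/2$. By Lemma 3 its Lipschitz constant is at most $C8^i$. Hence
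$$\mathcal E(f_J)\ge C^{-1}4^{-i}\nu(J)^3\ge C^{-1}k^{-2}\|f_J\|^2. \tag{21}$$
The $f_J$ are orthogonal both in $L^2(\nu)$ and for $\mathcal E$. So $\mathcal E(f)\ge C^{-1}k^{-2}\|f\|^2$ on their span.

Let $k\ge k_0$, and let $C_1$ be the constant of Lemma 4. Consider the $d\times d$ matrix of the form $\langle\cdot,L_0\,\cdot\rangle$ in the basis $f_J/\mathcal E(f_J)^{1/2}$. By Lemma 4 its eigenvalues lie in $[0,C_1]$ and its trace is at least $d/C_1$. At least $d/(2C_1^2)$ eigenvalues are therefore $\ge1/(2C_1)$.

On the span of the corresponding eigenvectors, (21) gives $\langle f,L_0f\rangle\ge C^{-1}k^{-2}\|f\|^2$. By the min-max principle there is a constant $C_2$ such that
$$\lambda_j\ge C^{-1}k^{-2}\qquad\text{whenever }k\ge k_0\text{ and }j\le k\ell/C_2 .$$
Choose $k=\lceil\max(k_0,C_2j/\ell)\rceil$. ∎

## 7. Summary and Conclusions

The weights $1,2,4$ in the Replica Fourier Transform are the ones produced by the increments of the martingale $E_t[2\sigma m_r-m_r^2]$. Each LA block is therefore a Replicon term plus a covariance kernel, and no LA eigenvalue can lie below the lowest Replicon eigenvalue. This proves that the Hessian spectrum of the Parisi solution is nonnegative for all $T>0$ and all $h$.

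In zero field the spectrum does not reduce to two values as $T\to0$. The Replicon spectrum tends to the whole interval $[0,1]$, and so does the single band at any $x$ with $T\ll x\ll1$. At a fixed small $x$ the band width stays bounded below. In the longitudinal block, the number of eigenvalues above a small fixed $\varepsilon$ is of order $\varepsilon^{-1/2}\ln(1/T)$. The outer region thus does not have a replica symmetric mass spectrum, although $Q(x)$ is nearly constant there.

Our statements concern the $n\to0$ Hessian as defined in Section 2, and make no claim about loop corrections. Theorems 2 and 3 use the structural results of [17, 18], while Theorem 1 does not. The constants are not optimal, and we have not identified the limiting distribution of the longitudinal eigenvalues.

## Appendix A. The susceptibility scale: proof of Lemma 2

By continuity we may take $0<t\le q$. We use two facts proved by Lopatto [17, Propositions 3.1 and 4.1]. In our normalization they read as follows.

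* At fixed $t$, the function $c+\gamma m^2$ is concave as a function of $m\in(-1,1)$.
* The density of $Y_t$ is $e^{\gamma(t)\Phi(t,y)}\rho(y)$, where $\rho$ is even and log-concave, hence nonincreasing in $|y|$.

The comparison below extends to all overlaps the one made at $t=q$ in [18].

Put $c^*=c(t,0)$. As a function of $m$, $c$ is even, positive and concave. Together with (2), applied from an arbitrary starting point, this gives
$$c^*(1-|m|)\le c\le c^*,\qquad c\ge\gamma\,(1-m^2). \tag{22}$$
In particular $\gamma\le c^*$. Since $d\Phi=m\,dm/c$ at fixed $t$, the function $\omega=e^{\gamma[\Phi(t,y)-\Phi(t,0)]}$ satisfies
$$1\le\omega\le(1-m^2)^{-1/2}.$$

Let $\varphi\ge0$ be bounded, even and nonincreasing in $|y|$. Apply Chebyshev's association inequality to $\varphi$ and $\rho$, under the finite measure $c\,\omega\,dy=\omega\,dm$:
$$\frac{E[c_t\varphi(Y_t)]}{Ec_t}=\frac{\int\varphi\rho\,\omega\,dm}{\int\rho\,\omega\,dm}\ge\frac{\int\varphi\,\omega\,dm}{\int\omega\,dm}\ge\frac1\pi\int_{-1}^1\varphi\,dm .$$

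With $\varphi=c$, (9) and (22) give $1/\chi\ge c^*/\pi$. With $\varphi=1-m^2$ we obtain
$$1-t\ge\frac{E[c_t(1-m_t^2)]}{c^*}\ge\frac{4\chi}{3\pi c^*}\ge\frac{4\chi^2}{3\pi^2}\ge\frac{\chi^2}8 .$$
In the other direction, $1=Ec_t^2\le c^*\chi$. Hence by (22)
$$1-t\le2E(1-|m_t|)\le2\chi/c^*\le2\chi^2 .$$

Finally, if $\chi(t)\le1/2$, choose $s<t$ with $\chi(s)=2\chi(t)$. Then
$$\chi(t)=\int_s^t\gamma\le\gamma(t-)(1-s)\le8\gamma(t-)\chi(t)^2 .\qquad∎$$

## Appendix B. Higher derivatives: proof of Lemma 3

For every $s<1$,
$$\gamma(s)+\sup_yc(s,y)\le C(1-s)^{-1/2}. \tag{23}$$
For $s\le q$ this is Lemma 2. For $s>q$ both terms are at most $\beta=\gamma(q)$, so it follows from the case $s=q$.

Start the diffusion from an arbitrary point $(t,y)$ with $t<1$. Put $\tau=1-t$, $\bar t=t+\tau/2$ and $v=1-m(t,y)^2$. Then $E(1-m_s^2)\le v$ for $s\ge t$. Let $\xi_j(s)=\partial_y^jc(s,Y_s)$. Differentiating the Parisi equation gives
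$$\begin{aligned}d\xi_0&=\xi_1\,dW-\gamma c\,\xi_0\,ds,\\ d\xi_1&=\xi_2\,dW-3\gamma c\,\xi_1\,ds,\\ d\xi_2&=\xi_3\,dW-\gamma\,(4c\,\xi_2+3\xi_1^2)\,ds.\end{aligned} \tag{24}$$
We prove, for $j=0,1,2$ and all starting points,
$$(\mathrm a_j)\quad E\int_t^{\bar t}\xi_j^2\,ds\le C\tau^{-j}v,\qquad\qquad(\mathrm b_j)\quad|\partial_y^jc(t,y)|^2\le C\tau^{-j-1}v .$$

Statement $(\mathrm a_0)$ holds because its left side equals $Em_{\bar t}^2-m_t^2$.

Assume $(\mathrm a_i)$ for $i\le j$. By (23), $\int_t^{\bar t}\gamma c\,ds\le C$, so the integrating factors in (24) are bounded. Therefore, for $s\in[t,\bar t]$,
$$|\xi_j(t)|\le C\,E|\xi_j(s)|+C\,\mathbf 1_{j=2}\,E\int_t^{\bar t}\gamma\,\xi_1^2\,du .$$
For $j=2$ the last term is at most $C\tau^{-3/2}v\le C\tau^{-3/2}\sqrt v$, by $(\mathrm a_1)$. Averaging over $s$ and using $(\mathrm a_j)$ gives $(\mathrm b_j)$.

Now assume $(\mathrm b_j)$ with $j\le1$. Then $E\xi_j(s)^2\le C\tau^{-j-1}v$ on $[t,\bar t]$. Itô's formula for $\xi_j^2$ gives
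$$E\int_t^{\bar t}\xi_{j+1}^2\,ds\le E\xi_j(\bar t)^2+6E\int_t^{\bar t}\gamma c\,\xi_j^2\,ds\le C\tau^{-j-1}v .$$
This is $(\mathrm a_{j+1})$, and the induction is complete.

Return to the diffusion started at $(0,0)$. For $t<q$ we have $E(1-m_t^2)=1-t$. So $(\mathrm b_1)$, $(\mathrm b_2)$ and Lemma 2 give
$$E\,c_t'^2\le C\chi^{-2},\qquad E\,c_t''^2\le C\chi^{-4}.$$
Differentiating $Ec_t^2=1$ yields the known identity $E\,c_t'^2=2\gamma\,Ec_t^3$ [13, 17]. Differentiating once more with (24),
$$2\dot\gamma\,Ec_t^3=E\,c_t''^2-12\gamma\,E[c_tc_t'^2]+6\gamma^2Ec_t^4\le C\chi^{-4}.$$
Since $Ec_t^3\ge1/\chi$, we conclude that $\dot\gamma\le C\chi^{-3}$. ∎
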